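# MINIMUM DISCRIMINATION INFORMATION WITH A HIDDEN MARKOV PRIOR: SPECTRAL LINES AND A SINGLE BURST

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum discrimination information (MDI) problem is solved for a stationary source whose covariances are measured at lags $0,\dots,p$, with $p\ge1$, and a given zero mean Gaussian hidden Markov model with positive transition probabilities. The solution is a unique pair, consisting of a stationary process and a covariance defect. Unless all states have the same covariance, there is an open set of measurements for which the defect is nonzero and no MDI source exists. For scalar observations the defect is a line spectrum, located at the zeros of a multiplier polynomial. Suppose that the defect is nonzero, that these zeros are double, and that no two of them differ by a rational multiple of $2\pi$. It is shown that $T$ outputs of the model, conditioned to reproduce the measurements, then put the whole defect into one burst of tones, with a half-sine envelope and a duration of order $T^{1/3}$. The duration and the $T^{1/3}$ term of the log probability are found with their exact constants.

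## 1. Introduction

The MDI approach compares measurements with a model by finding the probability distribution (PD) which reproduces the measurements and is closest to the model in discrimination information. For a stationary source and a Gaussian model this leads to Burg's theorem and to the Itakura-Saito measure [1]-[3]. Ephraim, Dembo and Rabiner [4] carried the approach over to hidden Markov models (HMM's), in order to treat sources which are not hidden Markov. Their method rests on an existence theorem for the MDI PD. That theorem concerns a finite horizon and covariances *within* each observation vector. A zero mean Gaussian HMM, however, makes different vectors uncorrelated. The most direct evidence of mismatch therefore lies in the covariances *between* vectors.

We solve the stationary problem with such measurements, for models with positive transition probabilities. Theorem 1 gives a variational formula for the MDI measure, identifies the limit of all minimizing sequences, and shows that the measure is the large deviations rate of the sample covariances. Theorem 2 shows that Burg's existence theorem holds for such an HMM only if its output is a single Gaussian process. For every other model, and an open set of measurements, part of the covariance escapes into a vanishing fraction of the time. Theorem 3 describes this part exactly for scalar observations, under nondegeneracy conditions which always hold when $p=1$.

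Large deviations of quadratic forms have been studied in detail for Gaussian processes [5], [6]. Conditional limit theorems under constraints on neighboring samples are known for finite alphabets [7]. The notion of a generalized projection which misses the constraints is developed in [8]. Singular maximum entropy spectra occur for multidimensional fields [9], and condensation on a single coordinate occurs for independent variables under several moment constraints [10], [11]. The closest mechanism appears in the physics literature, where a random walk with prescribed area and number of returns develops one large excursion [12]; see [13] for extended condensates and [14] for switching diffusions. Our analysis uses the localization idea of pinning models [15], and the exponent $1/3$ comes from the balance between length and principal eigenvalue found by Donsker and Varadhan [16]. To our knowledge, the results below were not known for any non-Gaussian HMM.

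The model is held fixed throughout. The results are stated in Section 2 and proved in Sections 3-5.

## 2. MDI matching of a stationary source

### 2.1 Problem formulation

Let $P$ be a stationary $M$ state HMM with transition probabilities $a_{\alpha\beta}>0$. In state $x_t=\beta$, the output $y_t\in\mathbb R^N$ is zero mean Gaussian with covariance $S_\beta>0$. The pair $z_t=(x_t,y_t)$ is a Markov chain, whose kernel we denote by $\Pi$. A subscript $T$ on a PD refers to $T$ consecutive samples, $\#$ denotes transpose, and integrals over frequency are taken with respect to $d\omega/2\pi$. Positive constants $c,C$ may change from line to line and do not depend on $T$.

Fix $p\ge1$ and consider arrays $R=(R_0,\dots,R_p)$ of $N\times N$ matrices with $R_0$ symmetric. Finite strings $y$ are extended by zeros. Define

$$\langle\Lambda,R\rangle\triangleq\operatorname{tr}\Lambda_0R_0+2\sum_{k=1}^p\operatorname{tr}\Lambda_k^{\#}R_k,\qquad \Gamma_k(y)\triangleq\sum_t y_{t+k}y_t^{\#}. \tag{1}$$

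Let $[\Lambda]_T$ be the symmetric block Toeplitz matrix for which $y^\#[\Lambda]_Ty=\langle\Lambda,\Gamma(y)\rangle$. Its symbol is $\hat\Lambda(\omega)=\sum_{|k|\le p}\Lambda_ke^{ik\omega}$, where $\Lambda_{-k}=\Lambda_k^\#$. We also write $[g]_T$ for the matrix with symbol $g$. The measurements $R$ are *admissible* if $[R]_{p+1}>0$.

For a stationary PD $Q$, let $r_k(Q)=E_Q\,y_ky_0^\#$. The MDI measure is

$$\nu(R)\triangleq\inf_{Q:\ r(Q)=R}\bar D(Q\|P),\qquad \bar D(Q\|P)\triangleq\limsup_{T\to\infty}\frac1TD(Q_T\|P_T), \tag{2}$$

where $D$ is the discrimination information. A stationary $Q$ which attains the infimum is an *MDI source*. Requiring zero mean would not change (2), since a random sign does not increase $\bar D$. The function $\nu$ is convex. It is finite at admissible $R$, because these have Gaussian autoregressive extensions, and so it is continuous there.

For a multiplier $\Lambda$ and a path $x$ of length $T$, let $H_x\triangleq\operatorname{diag}(S_{x_t}^{-1})+[\Lambda]_T$. Then

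$$Z_T\triangleq E_Pe^{-\frac12\langle\Lambda,\Gamma\rangle}=\sum_xw(x),\qquad w(x)\triangleq P(x)\,{\det}^{-1/2}H_x\prod_t{\det}^{-1/2}S_{x_t}, \tag{3}$$

with $w(x)=\infty$ unless $H_x>0$. By Fischer's inequality, the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Hence

$$Z_{m+n}\ge cZ_mZ_n,\qquad \Phi(\Lambda)\triangleq\lim_T\frac{\ln Z_T}{T}=\sup_T\frac{\ln(cZ_T)}{T}, \tag{4}$$

where $c$ depends only on the transition probabilities. Thus $\Phi$ is convex and lower semicontinuous.

By a *joint process* we mean a stationary PD $\mu$ of $(z_t)$ with finite second moments. Its rate is

$$J(\mu)\triangleq\sup_{m\ge1}D(\mu_{m+1}\|\mu_m\otimes\Pi)=\lim_T\frac1TD(\mu_T\|P_T). \tag{5}$$

The terms of the supremum are convex and weakly lower semicontinuous. Their increments are conditional mutual informations, and the equality follows from the chain rule. Finally, define

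$$\mathcal D\triangleq\{\Lambda:H_x\ge0\text{ for all }T,x\},\qquad \chi(V)\triangleq\sup_{\Lambda\in\mathcal D}\ -\tfrac12\langle\Lambda,V\rangle. \tag{6}$$

We shall see that $\chi(V)$ is the cost of producing the covariances $V$ by rare loud bursts.

### 2.2 Estimation of the source PD

The *shift average* of a PD on strings of length $T$ is obtained by placing the time origin uniformly in $\{1,\dots,T\}$.

**Theorem 1:** Let $R$ be admissible.

(a) We have

$$\nu(R)=\min_\mu\{J(\mu)+\chi(R-r(\mu))\}=\max_\Lambda\{-\Phi(\Lambda)-\tfrac12\langle\Lambda,R\rangle\}. \tag{7}$$

The minimizer $\mu_R$ and the maximizer $\Lambda_R$ are unique, and $\mu_R$ is an ergodic Markov chain of order $p$. With $V=R-r(\mu)$, they are characterized by

$$\Lambda\in\mathcal D,\qquad \mu\text{ minimizes }J+\tfrac12\langle\Lambda,r\rangle,\qquad \chi(V)=-\tfrac12\langle\Lambda,V\rangle. \tag{8}$$

(b) Let $Q_T$ be any PD's of $y_1,\dots,y_T$ with $E\Gamma/T\to R$. Then $\liminf D(Q_T\|P_T)/T\ge\nu(R)$. If $D(Q_T\|P_T)/T\to\nu(R)$, the shift averages converge weakly to the output process of $\mu_R$. An MDI source exists if and only if the *defect* $V_R\triangleq R-r(\mu_R)$ vanishes, and it is then unique.

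(c) Under $P$, the sample covariances $\Gamma/T$ satisfy a large deviations principle whose rate function equals $\nu$ at admissible points. □

**Theorem 2:** If $S_1=\dots=S_M$, an MDI source exists for every admissible $R$. Otherwise, for every $p\ge1$, there is a nonempty open set of admissible $R$ for which no MDI source exists. □

Theorem 2 covers, in particular, the Gaussian autoregressive HMM's of [4] with positive transitions. The PD's which are optimal at finite horizons, under the constraints $Ey_{t+k}y_t^\#=R_k$, form a minimizing sequence in Theorem 1(b). On the open set, their shift averages therefore converge to a source which disagrees with the measurements.

### 2.3 Spectral lines and bursts

Now let $N=1$ and $s=\max_\beta S_\beta$. States of variance $s$ are called *loud*, and the others *quiet*. Put

$$g(\omega)\triangleq s^{-1}+\hat\Lambda(\omega),\qquad\text{so that}\qquad H_x=[g]_T+\operatorname{diag}(S_{x_t}^{-1}-s^{-1}). \tag{9}$$

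Then $\mathcal D=\{g\ge0\}$. Consequently, $\chi(V)$ is finite exactly when $V$ is the moment sequence of a nonnegative measure on the circle, and it then equals $V_0/2s$.

Take $\Lambda=\Lambda_R$. Since $\Phi(\Lambda)<\infty$, we have $g\not\equiv0$, so $g$ has $d\le p$ distinct zeros $\omega_j\in(-\pi,\pi]$. By (8), the measure is supported on these zeros:

$$(V_R)_k=\sum_{j=1}^d\rho_je^{ik\omega_j},\qquad\rho_j\ge0, \tag{10}$$

with equal powers at $\pm\omega_j$. Let $a_*$ be the Perron root of the transition matrix restricted to the loud states, and let $\kappa_j=g''(\omega_j)/2$. Define

$$F\triangleq\Phi(\Lambda)-\ln a_*+\tfrac12\int\ln(sg),\qquad K\triangleq\sum_j\kappa_j\rho_j,\qquad L_T\triangleq\Big(\frac{\pi^2KT}{F}\Big)^{1/3}. \tag{11}$$

The event that the model reproduces the measurements is

$$\mathcal A_T\triangleq\{|\Gamma_k(y)-TR_k|\le1,\ k=0,\dots,p\}.$$

**Theorem 3:** Let $N=1$, let $R$ be admissible with $V_R\ne0$, and suppose that every $\kappa_j>0$.

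(a) We have $F>0$, and for large $T$,
$$cT^{1/3}\le-\ln P(\mathcal A_T)-T\nu(R)\le CT^{1/3}.$$

(b) Suppose also that no two distinct $\omega_j$ differ by a rational multiple of $2\pi$. Then

$$\ln P(\mathcal A_T)=-T\nu(R)-\tfrac32\big(\pi^2KF^2\big)^{1/3}T^{1/3}+o(T^{1/3}). \tag{12}$$

Moreover, there are a random interval $I=(t_0,t_0+L_T)$ and random phases $\phi_j$ such that, in probability under $P(\cdot\,|\mathcal A_T)$,

$$\frac1T\sum_{t\in I}\Big|y_t-\sqrt{\frac{2T}{L_T}}\,\sin\frac{\pi(t-t_0)}{L_T}\sum_j\sqrt{\rho_j}\,e^{i(\omega_jt+\phi_j)}\Big|^2\to0,\qquad\frac{\Gamma(y1_{I^c})}T\to r(\mu_R).\quad\square \tag{13}$$

Thus all the spectral lines sound together, in one burst whose amplitude and duration are both of order $T^{1/3}$. We do not treat zeros of higher order, or determine the constant when the frequencies are rationally related. Neither case arises for one lag.

**Corollary 1:** Let $N=p=1$, and let the variances be not all equal. For each $\kappa>0$, the multiplier with $g=\kappa|1\mp e^{i\omega}|^2$ has a minimizer $\mu$ in (8). The admissible measurements without an MDI source are exactly the points $r(\mu)+\rho(1,\pm1)$, $\rho>0$. For all of them, (12) and (13) hold with $K=\kappa\rho$. □

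## 3. Convergence analysis

The first lemma accounts for energy which is lost in a weak limit. For independent Gaussian variables, a linear charge for such energy appears in [17].

**Lemma 1:** Let $Q_T$ be PD's of $z_1,\dots,z_T$ such that, along a sequence of horizons, $E\Gamma/T\to R$ and $D(Q_T\|P_T)/T\to\delta<\infty$. Then the shift averages are tight, and every limit point $\mu$ is a joint process with

$$J(\mu)+\chi(R-r(\mu))\le\delta. \tag{14}$$

*Proof:* The second moments are bounded, which gives tightness and shows that $\mu$ is a joint process. The chain rule, convexity and lower semicontinuity, applied to each term of (5), give $J(\mu)\le\delta$.

Let $U=\frac12\sum_ty_t^\#S_{x_t}^{-1}y_t$, and let $u(\mu)$ be the mean of one term under $\mu$. We may assume that $EU/T\to u$. Replace every $S_\beta$ by $\sigma^2S_\beta$. This adds $NT\ln\sigma-(1-\sigma^{-2})EU$ to $D(Q_T\|P_T)$, and it adds $N\ln\sigma-(1-\sigma^{-2})u(\mu)$ to $J(\mu)$. Applying the preceding inequality to the new model and letting $\sigma\to\infty$, we get $J(\mu)+u-u(\mu)\le\delta$.

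For $\Lambda\in\mathcal D$ put
$$h=\tfrac12y_0^\#(S_{x_0}^{-1}+\Lambda_0)y_0+\sum_{k=1}^py_k^\#\Lambda_ky_0.$$
For every finite string, the sum of the shifts of $h$ is $\frac12y^\#H_xy\ge0$. Let $h^a$ be $h$ evaluated at the shrunken samples $y_t(1-a/|y_t|)_+$. The shifts of $h^a$ also have a nonnegative sum. The difference $h-h^a$ is continuous and grows at most linearly, so it is uniformly integrable. Hence $u+\frac12\langle\Lambda,R\rangle\ge E_\mu(h-h^a)$. Letting $a\to\infty$ gives $u-u(\mu)\ge-\frac12\langle\Lambda,R-r(\mu)\rangle$. Now take the supremum over $\Lambda$. □

Call a joint process which minimizes $J+\frac12\langle\Lambda,r\rangle$ an *equilibrium* of $\Lambda$.

**Lemma 2:** Each $\Lambda$ has at most one equilibrium. It is an ergodic Markov chain of order $p$ whose blocks have positive densities.

*Proof:* Replacing $\mu$ by the order $p$ Markov chain with the same $\mu_{p+1}$ preserves $r$, and lowers $J$ unless $\mu$ is already that chain. For such a chain, let $\varphi$ and $\varphi^-$ be the densities of $\mu_{p+1}$ and $\mu_p$ with respect to $P$. Then
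$$J=E_P\,\psi(\varphi,\varphi^-),\qquad\psi(a,b)=a\ln(a/b)-a+b\ge0,$$
and $\psi$ is convex.

Mix $\mu_{p+1}$ with $P_{p+1}$, giving the latter weight $\varepsilon$, and extend the mixture to a Markov chain. The difference quotients of $\psi$ are nonpositive. On $\{\varphi=0<\varphi^-\}$ they decrease to $-\infty$ as $\varepsilon\downarrow0$, whereas $r$ changes by $O(\varepsilon)$. For an equilibrium this set is therefore null. So the transition density is almost surely positive, and $p$ transitions show that $\varphi^->0$ almost everywhere. Ergodicity follows.

For two equilibria, equality must hold in the convexity of $\psi$ at their midpoint. Hence their transition densities $\varphi/\varphi^-$ agree. Being equivalent and ergodic, the two chains coincide. □

*Proof of Theorem 1:* For arbitrary $R$, let $\bar\nu(R)=\inf_\mu\{J(\mu)+\chi(R-r(\mu))\}$.

*Step 1: the primal formula.* For a finite string $v$, let $\mathcal E(v)=\frac12\sum_t\min_\beta v_t^\#S_\beta^{-1}v_t$. The set $\{(\Gamma(v),a):a\ge\mathcal E(v)\}$ is a convex cone, since strings can be scaled, and can be concatenated with $p$ zeros between them. Also, $\Lambda\in\mathcal D$ means that $\mathcal E(v)+\frac12\langle\Lambda,\Gamma(v)\rangle\ge0$ for all $v$. By separation, the closure of this cone is the epigraph of $\chi$.

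Let $v$ have length $m$ and end in $p$ zeros. Repeat $\sqrt{m/\varepsilon}\,v$ and its minimizing states periodically, with a uniform phase, and add independent Gaussian noise of covariance $S_{x_t}$. The resulting joint process $\mu'$ has $r(\mu')=\Gamma(v)/\varepsilon+O(1)$ and $J(\mu')\le\mathcal E(v)/\varepsilon+O(1)$. The mixtures $(1-\varepsilon)\mu+\varepsilon\mu'$ show that the lower semicontinuous hull of $\nu$ is at most $\bar\nu$.

Conversely, any PD of outputs can be lifted to a PD of states and outputs, without changing $D$, by means of $P(x|y)$. Given stationary sources with covariances tending to $R$, restrict them to sufficiently long horizons, lift them, and apply Lemma 1. It follows that $\bar\nu$ equals the hull, and that the infimum defining it is attained when finite. In particular, $\bar\nu$ is closed and convex, and $\bar\nu=\nu$ at admissible points.

*Step 2: optimality.* Since $\mathcal D$ is closed and convex,

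$$\Psi(\Lambda)\triangleq\sup_R\{-\tfrac12\langle\Lambda,R\rangle-\bar\nu(R)\}=-\inf_\mu\{J(\mu)+\tfrac12\langle\Lambda,r(\mu)\rangle\}\quad\text{on }\mathcal D, \tag{15}$$

and $\Psi=\infty$ elsewhere. At an admissible point, $\bar\nu$ has a subgradient. This gives (7) with $\Psi$ in place of $\Phi$, and (8) is the condition for equality. Lemma 2 gives the assertions about $\mu_R$.

The first two claims of (b) now follow from Lemma 1. They show that an MDI source must be the output of $\mu_R$, so that $V_R=0$. If $V_R=0$, this output has $\bar D\le J(\mu_R)=\nu(R)$ and is an MDI source.

*Step 3: large deviations.* As in [8], condition $P_T$ on the event that $\Gamma/T$ lies in a closed ball. The conditional PD has discrimination information equal to minus the log probability of the event, and its mean of $\Gamma/T$ lies in the ball. Lemma 1 gives the upper bound for balls. Exponential tightness holds because $|\Gamma|\le CU$ and $2U$ is chi-square.

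For the lower bound let $R$ be admissible. By the ergodic theorem and a change of measure to $\mu_R$, the probability that $\Gamma/T$ is near $r(\mu_R)$ is at least $e^{-TJ(\mu_R)-o(T)}$. Choose a string $v$, beginning with $p$ zeros, for which $(\Gamma(v),\mathcal E(v))$ is near $(V_R,\chi(V_R))$. Appending outputs within distance one of $\sqrt T\,v$ costs a factor $e^{-T\mathcal E(v)-O(\sqrt T)}$ and adds $T\Gamma(v)+O(\sqrt T)$ to $\Gamma$. This proves the bound at $R$. Other points where $\bar\nu$ is finite are limits of admissible points along segments, and $\bar\nu$ is continuous along these segments. This proves (c).

*Step 4: the dual formula.* The set $\mathcal D$ has $0$ in its interior. At an interior point, $H_x\ge cI$ and $Z_T\le C^T$, so Varadhan's lemma [18, Theorem 4.3.1] gives $\Phi=\Psi$ there. Outside $\mathcal D$ both are infinite, by (4). Both are closed and convex, so they agree everywhere.

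The second derivative of $\ln w(x)$ in a direction $\Xi$ is $\frac12\operatorname{tr}(H_x^{-1}[\Xi]_T)^2\ge cT|\Xi|^2$, for bounded $\Lambda$. The same lower bound passes to $\ln Z_T$. Hence $\Phi$ is strictly convex where it is finite, and $\Lambda_R$ is unique. □

We record one more consequence, for use when $N=1$. Let $h$ be a bounded continuous function of finitely many samples, and let $\bar h$ be the average of its $T$ shifts. For every $\varepsilon>0$ there is $c>0$ such that, for large $T$,

$$P\{\mathcal A_T,\ |\bar h-E_{\mu_R}h|\ge\varepsilon\}\le e^{-T(\nu(R)+c)}. \tag{16}$$

Otherwise, conditioning on one of the two one-sided events and applying Lemma 1 would give a second minimizer in (7).

## 4. Multipliers on the boundary

To produce a defect, we need a boundary point of $\mathcal D$ whose equilibrium has finite variance. For a single Gaussian process the variance diverges at the boundary. We show that the quiet states of an HMM can prevent this.

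### 4.1 Pinning by quiet states

Let $u\in\mathbb R^N$ be a unit vector, and write $y'_t=u^\#y_t$ and $y''_t=y_t-y'_tu$. Let $f(z)=\prod_{j=1}^d(1-e^{i\omega_j}z)$ be a real polynomial with $1\le d\le p$ distinct roots. Divide the states into loud and quiet ones, with at least one of each. Assume that for all $T,x,y$,

$$y^\#H_xy\ge c_0\sum_{t\in\mathbb Z}\Big[(f*y')_t^2+1\{x_t\text{ quiet}\}\,y_t'^2+|y''_t|^2\Big]. \tag{17}$$

Then $\Lambda\in\mathcal D$, and $\Phi(\Lambda)<\infty$ because $\det[\,|f|^2]_T\ge1$. The constants in this subsection depend only on the model, $p$, $f$, $c_0$, a bound on $|\Lambda|$, and the parameters $n,\tau$ chosen below. From now on, $Q_T$ denotes the tilted PD
$$dQ_T=Z_T^{-1}e^{-\frac12\langle\Lambda,\Gamma\rangle}dP_T.$$
Under $Q_T$, the path $x$ has probability $w(x)/Z_T$, and given $x$, the string $y$ is zero mean Gaussian with covariance $H_x^{-1}$.

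A *mode* is a nonzero sequence $\sum_jc_je^{i\omega_jt}$. Partition $\{1,\dots,T\}$ into intervals, called *cells*, with lengths in $[n,2n)$, where $n>2p$ is a large constant. A cell is *anchored* if no mode vanishes at all of its quiet sites. A *gap* is a maximal union of consecutive unanchored cells. Let $\ell_t$ be the length of the gap containing $t$, with $\ell_t=1$ in anchored cells. Let $\delta_t$ be the distance from $t$ to the nearest site which is in an anchored cell or outside $\{1,\dots,T\}$. Then

$$\sum_t\frac{|y_t|^2}{\ell_t^2}\le C\,y^\#H_xy,\qquad|y_t|^2\le C(1+\delta_t)\,y^\#H_xy. \tag{18}$$

Indeed, the terms of (17) supported in an anchored cell form a positive definite quadratic form, and there are finitely many patterns of quiet sites. This controls $y$ on the cell. Inside a gap, recover $y'$ from $f*y'$ recursively, starting from an adjacent anchored cell or from the zero extension. The modes are bounded, so the impulse response is bounded in both directions. The Cauchy-Schwarz inequality gives (18).

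Thus, given $x$, the covariance matrix of $(y_t/\ell_t)$ has bounded norm, and $y_t$ has variance at most $C(1+\delta_t)$.

We shall use Szegő's theorem [19]: if $g\not\equiv0$ is a nonnegative trigonometric polynomial, then $m^{-1}\ln\det[g]_m\to\int\ln g$.

**Lemma 3:** There is $\gamma>0$ such that, for sufficiently large $n$ and all disjoint intervals $I_1,\dots,I_k$,

$$Q_T\{I_1,\dots,I_k\text{ are gaps}\}\le\prod_iCe^{-\gamma|I_i|}. \tag{19}$$

*Proof:* Consider a union of consecutive cells of total length $m$. Let $Z_m^0$ be the total weight of the paths on it which have no anchored cell. We first show that

$$Z_m^0\le Ce^{-\gamma m}Z_m. \tag{20}$$

Any $d$ consecutive vectors $(e^{i\omega_jt})_j$ form a basis of $\mathbb C^d$. The vectors belonging to the zeros of a mode in a cell lie in a hyperplane spanned by $d-1$ vectors of that cell. So the quiet sites of an unanchored cell lie in one of at most $(2n)^d$ sets, each of which omits one of any $d$ consecutive sites. Fix such a set in every cell, and let $X$ be the complement of their union. Then $|X|\ge m/2d$. Let $Z'$ be the total weight of the paths which are loud on $X$.

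Let $\theta$ be small and $b=\lceil\theta m\rceil$. For such a path $x$, and $A\subset X$ with $|A|=b$, let $x^A$ be obtained by placing a fixed quiet state on $A$. The map $(x,A)\mapsto x^A$ is at most $M^b$ to one. Put $\Theta=[\,|f|^2]_m^{-1}\ge cI$, and let $\Theta_A$ be its principal submatrix on $A$. We have $H_{x^A}\le H_x+C1_A$, and $H_x^{-1}\le C(\Theta\oplus I)$ by (17). Hence
$$w(x^A)\ge c^b\,w(x)\,{\det}^{-1/2}\Theta_A.$$

The roots of $f$ are simple, so $\int\ln(1+\theta^2/|f|^2)\le C\theta$. Expanding in principal minors and using Szegő's theorem, we obtain for large $m$
$$\sum_A\det\Theta_A\le\theta^{-2b}\det(I+\theta^2\Theta)\le\theta^{-2b}e^{C\theta m}.$$
There are at least $(c/\theta)^b$ sets $A$. By Jensen's inequality,
$$Z_m\ge c^bZ'\,(c/\theta)^{3b/2}\Big(\sum_A\det\Theta_A\Big)^{-1/2}\ge(c\,\theta^{-1/2})^bZ',$$
with $c$ independent of $\theta$ and $n$. Fix $\theta$ so that $c\theta^{-1/2}\ge e$. Summing over the at most $(2n)^{dm/n}$ choices of $X$ gives (20) with $\gamma=\theta/2$, once $n$ is large.

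Now cut a path at the ends of the gaps $I_i$. Delete the $p$ sites on the anchored side of each cut. The remaining principal submatrix of $H_x$ is block diagonal, and by (18) its Schur complement is at least $cI$. Together with Fischer's inequality for each piece, this shows that $\det H_x$ is at least $c^k$ times the product of the determinants of the pieces. So $w(x)$ is at most $C^k$ times the product of their weights. Sum over $x$, use (20) on the gaps, and bound $Z_T$ from below by (4). This gives (19). □

For an interval $\Delta$, let $X_m(\Delta)$ be the total length of the gaps of length at least $m$ which meet $\Delta$. Write $e^{\tau X_m(\Delta)}$ as a product of factors $1+1\{I\text{ is a gap}\}(e^{\tau|I|}-1)$, expand, and apply (19). For $0<\tau<\gamma$ we get

$$Ee^{\tau X_m(\Delta)}\le\exp\big(C|\Delta|e^{-cm}\big). \tag{21}$$

**Lemma 4:** Under (17), every moment of $y_t$ under $Q_T$ is bounded uniformly in $t$ and $T$. The shift averages of $Q_T$ converge, with their moments, to an equilibrium $\mu^\Lambda$.

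*Proof:* The moment bounds follow from (18) and from (21) with $\Delta=\{t\}$. Along a subsequence with limit $\mu$, we therefore have $E\Gamma/T\to r(\mu)$. Since $D(Q_T\|P_T)=-\ln Z_T-\frac12\langle\Lambda,E\Gamma\rangle$, Lemma 1 gives $J(\mu)+\frac12\langle\Lambda,r(\mu)\rangle\le-\Phi(\Lambda)$. By (15), $\mu$ is an equilibrium, and by Lemma 2 it is the only limit point. □

### 4.2 Proof of Theorem 2

If all $S_\beta$ are equal, the output of $P$ is white Gaussian noise. Minimizing $\bar D$ is then the same as maximizing the entropy rate. By Burg's theorem [1], the Gaussian autoregressive extension of $R$ does so.

Otherwise, choose a unit vector $u_0$ at which the distinct forms $u_0^\#S_\beta^{-1}u_0$ take distinct values. Call the minimizing states loud, and let $S$ be their common covariance. Define $\Lambda^0$ by
$$S^{-1}+\hat\Lambda^0(\omega)=|1-e^{i\omega}|^2I+b\,(I-u_0u_0^\#),$$
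with $b$ so large that $S_\beta^{-1}+\hat\Lambda^0(0)>0$ for every quiet $\beta$. Let $\mathcal M$ consist of the $\Lambda$ near $\Lambda^0$ for which the least eigenvalue of $S^{-1}+\hat\Lambda(0)$ is zero. This is a hypersurface, and the unit null vector $u$ can be chosen continuously on it.

We claim that (17) holds uniformly on $\mathcal M$, with $f=1-z$. Write $\hat\Lambda(\omega)=\hat\Lambda(0)+|1-e^{i\omega}|^2I+\Xi(\omega)$. With $\hat y$ the Fourier transform of $y$,
$$y^\#H_xy=\sum_t|y_{t+1}-y_t|^2+\sum_ty_t^\#\big(S_{x_t}^{-1}+\hat\Lambda(0)\big)y_t+\int\hat y^*\Xi\hat y.$$
The first two terms dominate a fixed multiple of the sum in (17). The polynomial $\Xi$ has small coefficients and vanishes at $0$, and $u^\#\Xi u$ is even. Hence $|\Xi|\le\varepsilon|1-e^{i\omega}|$ and $|u^\#\Xi u|\le\varepsilon|1-e^{i\omega}|^2$, with $\varepsilon$ as small as we please. The last term is therefore at most $C\varepsilon\sum_t(|y_{t+1}-y_t|^2+|y''_t|^2)$ in modulus. This proves the claim.

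For $\rho>0$, let $V_k=\rho\,uu^\#$ for all $k$. Long constant strings in the direction $u$ give
$$\chi(V)\le\tfrac12\rho\,u^\#S^{-1}u=-\tfrac12\langle\Lambda,V\rangle,$$
and the reverse inequality holds by (6). The measurements $R=r(\mu^\Lambda)+V$ are admissible, because $\mu^\Lambda$ has a density. By (8), they have multiplier $\Lambda$ and defect $V\ne0$. The uniqueness in Theorem 1 shows that the map $(\Lambda,\rho)\mapsto R$ is one to one.

The map is also continuous. If $\Lambda^i\to\Lambda$ in $\mathcal M$, the equilibria have bounded fourth moments. By lower semicontinuity of $J$, each limit point is an equilibrium of $\Lambda$. So $r(\mu^{\Lambda^i})\to r(\mu^\Lambda)$.

The manifold $\mathcal M\times(0,\infty)$ has the same dimension as the space of measurements. By invariance of domain, its image is open. □

## 5. Analysis of the burst

Assume the hypotheses of Theorem 3, and write $r=r(\mu_R)$, $V=V_R$ and $\Phi=\Phi(\Lambda_R)$. There is a quiet state, since $V\neq0$. The zeros of $g$ are double, so $g\ge c|f|^2$, and (9) gives (17). Hence Section 4.1 applies, with $\mu^\Lambda=\mu_R$.

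By Szegő's theorem, the entirely loud paths of length $m$ have total weight $e^{m(\Phi-F)+o(m)}$. So (20) gives $F>0$.

*Under the hypothesis of part (b), Lemma 3 holds for every $\gamma<F$.* Indeed, no mode then vanishes on an arithmetic progression of $d$ terms, by the Vandermonde determinant. Szemerédi's theorem [20] states that a subset of density at least $\theta$ in a sufficiently long interval contains such a progression. Thus, for large $n$, the paths counted in $Z_m^0$ have at most $\theta m$ quiet sites. Their total probability under $P$ is at most $Ca_*^me^{o_\theta(1)m}$, where $o_\theta(1)\to0$ with $\theta$. Since $H_x\ge[g]_m$, we get $Z_m^0\le Ce^{m(\Phi-F+o_\theta(1))}$. This gives (20), and hence (19).

By (18), $H_x\ge cT^{-2}I$. Cutting a path in the middle, as in Lemma 3, therefore gives $Z_{2T}\le CT^CZ_T^2$. Iterating this and using (4), we get $\ln Z_T=T\Phi+O(\ln T)$. Consequently,

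$$\frac{dP_T}{dQ_T}=e^{-T\nu(R)+O(\ln T)}\quad\text{on }\mathcal A_T. \tag{22}$$

Throughout this section, $\ell=\lceil\ln^2T\rceil$.

### 5.1 Fluctuations outside the burst

**Lemma 5:** Under $Q_T$, we have $E|\Gamma-Tr|^2\le CT$.

*Proof:* We combine splitting [21] with an exchange of two copies [22]. Take independent samples $z,\tilde z$ of the tilted PD's on two time intervals, not necessarily the same.

Consider those multiples $t$ of $2p$ whose window $(t-p,t+p]$ lies in both intervals. Let $b_t(z)$ be the product of the factors of the density which link a site at or before $t$ to a site after $t$. Let $\mathcal B_t$ be the event that the outputs of both copies are bounded by a constant $a$ on the window. On $\mathcal B_t$ we have $\delta\le b_t(z)b_t(\tilde z)\le C$ for some $\delta>0$. Given the two copies, *mark* these sites independently, with probabilities $\delta1_{\mathcal B_t}/(b_t(z)b_t(\tilde z))$.

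At a marked site, the linking factors in the joint density are replaced by $\delta1_{\mathcal B_t}$. Exchanging the two copies between two marks therefore preserves the joint PD. If the two intervals coincide, so does exchanging them up to a mark.

A common subinterval of length $m$ has no mark with probability at most $Ce^{-cm}$. To see this, choose $m_0$ by (21) so that, except with such probability, gaps longer than $m_0$ cover at most $m/20p$ of its sites in each copy. By (18) and a chi-square bound, the other sites have total energy at most $Cm$, again except with such probability. For large $a$, at most $m/20p$ of them have $|y_t|>a$. So $\mathcal B_t$ holds in at least $m/4p$ windows when $m$ is large, and each of these is marked with probability at least $c$.

Now let $h=y_{t+k}y_t$. Exchange the copies between the nearest marks on the two sides of its support. By Lemma 4 and the Cauchy-Schwarz inequality, the means of $h$ in the two copies differ by at most $Ce^{-cm}$, where $m$ is the distance from $t$ to the nearest end of either interval. The means thus converge exponentially fast, and by Lemma 4 the limit is $r_k$. Hence $E\Gamma=Tr+O(1)$.

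For two such products at distance $m$, use equal intervals and write $\operatorname{Cov}(h,h')=E[(h(z)-h(\tilde z))h'(z)]$. The event that a mark separates the two supports contributes zero. So the covariance is at most $Ce^{-cm}$ in modulus, and summation completes the proof. □

**Lemma 6:** Uniformly over arrays $G$ with $|G-Tr|\le\sqrt T\ln T$, for large $T$,
$$P_T\{\max_k|\Gamma_k-G_k|\le\tfrac12\}\ge\exp\big(T\Phi+\tfrac12\langle\Lambda,G\rangle-C\ln^2T\big).$$

*Proof:* It suffices to bound the $Q_T$ probability below by $e^{-C\ln^2T}$. By Lemmas 3 and 5, with probability at least $1/2$ the path has no gap of length $\ell$ or more and satisfies $|E[\Gamma|x]-Tr|\le C\sqrt T$. Fix such a path. Then $c\ell^{-2}I\le H_x\le CI$.

The function $\xi\mapsto\ln E[e^{-\frac12\langle\xi,\Gamma-G\rangle}|x]$ has gradient $O(\sqrt T\ln T)$ at zero. Its Hessian is at least $cT$ on a ball of radius $c\ell^{-2}$. It therefore has a minimizer $\xi_0=O(\ln T/\sqrt T)$, with value at least $-C\ln^2T$. So, at the cost of a factor $e^{-C\ln^2T}$, we may replace $H_x$ by $H=H_x+[\xi_0]_T$. Then $\Gamma$ has mean $G$.

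We have $Ee^{i\langle\xi,\Gamma\rangle}=\prod_l(1-2i\lambda_l)^{-1/2}$, where the $\lambda_l$ are the eigenvalues of $H^{-1}[\xi]_T$. All of them are at most $C\ell^2|\xi|$ in modulus. At least $cT$ of them are at least $c|\xi|$ in modulus, since $H\le CI$ and $[\xi]_T$ has norm at most $C|\xi|$ and squared Frobenius norm at least $cT|\xi|^2$.

It follows that the covariance matrix of $\Gamma$ lies between $cT$ and $CT\ell^4$. For $|\xi|\le T^{-2/5}$, the logarithm of the characteristic function differs from its Gaussian approximation by $O(T\ell^6|\xi|^3)=o(1)$. For all $\xi$, its modulus is at most $(1+c|\xi|^2)^{-cT}$. By Fourier inversion, the density of $\Gamma$ at a bounded distance from $G$ is asymptotic to the Gaussian density, and so is at least $T^{-C}$. □

### 5.2 Lower bound

Let $L=\lfloor L_T\rfloor$, and let $\sigma_t=\sin(\pi t/(L+1))$ for $1\le t\le L$, extended by zeros. With $\nabla$ the difference operator,
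$$\|\sigma\|^2=(L+1)/2,\qquad\|\nabla\sigma\|^2\sim\pi^2/2L,\qquad\|\nabla^2\sigma\|^2=O(L^{-2}).$$
The real string $v_t=\sqrt{2T/(L+1)}\,\sigma_t\sum_j\sqrt{\rho_j}e^{i\omega_jt}$ satisfies

$$\Gamma(v)=TV+O(\sqrt T),\qquad v^\#[g]_Lv=(1+o(1))\,\pi^2KT/L^2. \tag{23}$$

Both follow from Parseval's identity. Near $\omega_j$ we have $g=\kappa_j|1-e^{i(\omega-\omega_j)}|^2+O(|\omega-\omega_j|^3)$. The terms involving two different frequencies are at most $C(T/L)\|\sigma\|\|\nabla^2\sigma\|$ in the first formula and $C(T/L)\|\nabla^2\sigma\|^2$ in the second.

Fix $\eta>0$, and let $\zeta$ be zero mean Gaussian with covariance $[g+\eta]_L^{-1}$, which has bounded norm. There is a symmetric set $\mathcal Z$, of probability at least $1/2$, on which $\Gamma(v+\zeta)=TV+O(\sqrt T)$. Averaging over $\pm\zeta$ removes the linear term in the exponent, and $[g]_L\le[g+\eta]_L$. Hence
$$E_{P_L}\big[e^{-\frac12\langle\Lambda,\Gamma\rangle};\ x\text{ loud},\ y\in v+\mathcal Z\big]\ge c\,a_*^Ls^{-L/2}\,{\det}^{-1/2}[g+\eta]_L\ e^{-\frac12v^\#[g]_Lv}.$$

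Let the first $L$ samples be of this kind. Require the next $p$ outputs to be at most $1/T$ in modulus, which costs a factor $T^{-C}$. Apply Lemma 6 to the remaining $T-L-p$ outputs, with $G=TR-\Gamma(v+\zeta)$. The products involving the $p$ small outputs are $O(T^{-1/2})$, so $\mathcal A_T$ occurs. Since the transitions are positive, $P_T$ dominates a constant multiple of the product of the PD's of the three pieces. Using (7), (23) and Szegő's theorem, and then letting $\eta\to0$, we find

$$\ln P(\mathcal A_T)+T\nu(R)\ge-FL-\frac{\pi^2KT}{2L^2}-o(T^{1/3})=-\tfrac32FL_T-o(T^{1/3}). \tag{24}$$

### 5.3 Upper bound and shape

Fix $\gamma$ and $n$ for which (19) holds, and a small $\varepsilon>0$. Let $W$ be the union of the gaps of length at least $\ell$.

Choose $\eta$ so small that the bands $|\omega-\omega_j|\le\eta$ are disjoint and $\kappa_j|1-e^{i(\omega-\omega_j)}|^2\le(1+\varepsilon)g(\omega)$ on the $j$th band. Pass $y$ through a filter with smooth gain in $[0,1]$, equal to one near $\omega_j$ and to zero outside that band. Write the result as $e^{i\omega_jt}B_j(t)$, and put
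$$q\triangleq\sum_j\kappa_j\sum_{t,\,t+1\in W}|B_j(t+1)-B_j(t)|^2.$$

Given $x$, this is a nonnegative quadratic form bounded by $(1+\varepsilon)y^\#H_xy$. A linear functional of $y$ with transfer function $\hat h$ has conditional variance at most $\int|\hat h|^2/g$, so $E[q|x]\le d\eta|W|$. Diagonalizing the form, we get
$$E[e^{(\frac12-\varepsilon)q}|x]\le e^{E[q|x]/2\varepsilon}\le e^{\varepsilon|W|}$$
if $\eta$ is small enough. By (21), for large $T$,

$$E_{Q_T}e^{Y}\le2,\qquad Y\triangleq(\gamma-2\varepsilon)|W|+(\tfrac12-\varepsilon)q. \tag{25}$$

Call an event *negligible* if its $Q_T$ probability is at most $\exp(-T^{2/5})$ for large $T$.

**Lemma 7:** Fix $C_1$. On $\mathcal A_T\cap\{Y\le C_1T^{1/3}\}$, apart from a negligible event, the following hold.

(i) $|y_t|$ and $|B_j(t)|$ are at most $T^{1/4}$ within distance $p$ of the ends of the gaps.

(ii) $\Gamma(y1_{W^c})=Tr+o(T)$, and any $O(T^{1/3})$ sites outside $W$ carry energy $o(T)$.

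(iii) $\sum_{t\in W}|y_t-\sum_je^{i\omega_jt}B_j(t)|^2=o(T)$.

(iv) $\sum_{t\in W}|B_j(t)|^2=T\rho_j+o(T)$ for each $j$.

*Proof:* It suffices to prove each $o(T)$ bound with an arbitrarily small fixed multiple of $T$.

(i) The filter coefficients decay faster than any power. By (18), the variables in question therefore have bounded conditional variances. A union bound gives a failure probability of at most $CTe^{-c\sqrt T}$.

(ii) By (21), apart from a negligible event, $X_m([1,T])\le CTe^{-cm}+\sqrt T$ for all $m\le\ell$. Then $\sum_{t\notin W}\ell_t^4\le CT$. By (18), the sum $\sum_{t\notin W}(|y_t|-a)_+^2$ has conditional mean at most $CT/a^2$. Its square root is a 1-Lipschitz function of a Gaussian vector whose covariance is at most $C\ell^2I$. By Gaussian concentration, the sum is at most $4CT/a^2$, except with probability $\exp(-cT/(a\ell)^2)$. This holds for every fixed $a$, and it gives the second assertion.

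It also allows us to clip the samples outside $W$ at $\pm a$, with an error $O(T/a)$ in $\Gamma$. By (16) and (22), the clipped sample covariances converge to their means under $\mu_R$, apart from a negligible event. Removing the $o(T)$ sites of $W$ does not affect these limits. Now let $a\to\infty$.

(iii) The difference is the output of a filter which vanishes near the zeros of $g$. Its squared gain is at most $Cg$, so its conditional covariance has bounded norm. As $|W|=O(T^{1/3})$, its energy on $W$ exceeds $\sqrt T$ with probability at most $e^{-c\sqrt T}$.

(iv) The set $W$ has $O(T^{1/3})$ components. By (i), the products across their ends contribute $O(T^{5/6})$ to $\Gamma$. So (ii) and the definition of $\mathcal A_T$ give $\Gamma(y1_W)=TV+o(T)$. Next, $\|B_j1_W\|^2\le\|y\|^2=O(T)$, while $\|\nabla(B_j1_W)\|^2=O(T^{5/6})$ by (i) and the bound on $q$. Summation by parts and (iii) give
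$$\Gamma_k(y1_W)=\sum_j\|B_j1_W\|^2e^{ik\omega_j}+o(T).$$
Compare this with (10) and invert the Vandermonde matrix. □

*Proof of Theorem 3:* Work on the event where the conclusions of Lemma 7 hold, with $C_1$ large. On each component of $W$, subtract from $B_j$ the linear interpolation of its two end values. This does not increase $q$. By (i), the subtracted functions have total energy $o(T)$.

Expand what remains in the sine basis of the component. For a component of length $m\ge\ell$, the eigenvalues of the form $\|\nabla\cdot\|^2$ are $4\sin^2(\pi l/(2m-2))$, $l=1,\dots,m-2$. The first is $(1+o(1))\pi^2/m^2$, and the others are at least $(4-o(1))\pi^2/m^2$.

Let $L$ now denote the length of the longest gap. By (iv), $q\ge(1-o(1))\pi^2KT/L^2$. Therefore

$$Y\ge(\gamma-2\varepsilon)L+(\tfrac12-\varepsilon-o(1))\frac{\pi^2KT}{L^2}\ge(\tfrac32-o(1))\big[(1-2\varepsilon)(\gamma-2\varepsilon)^2\pi^2KT\big]^{1/3}. \tag{26}$$

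For large $C_1$, the final lower bound on $Y$ thus holds on all of $\mathcal A_T$, apart from a negligible event. Markov's inequality and (25) bound $Q_T(\mathcal A_T)$ accordingly. With (22) and (24), this proves (a). Under the hypothesis of (b) we may take $\gamma=F-\varepsilon$ and let $\varepsilon\to0$, which proves (12).

It remains to prove (13). Keep $\gamma=F-\varepsilon$. By (22), (24) and (25), with conditional probability tending to one, the conclusions of Lemma 7 hold and $Y\le(1+\varepsilon)\frac32FL_T$. The function $FL+\pi^2KT/2L^2$ has its unique minimum $\frac32FL_T$ at $L_T$. So every inequality leading to (26) is nearly an equality:
$$L=(1+o_\varepsilon(1))L_T,\qquad|W|-L=o_\varepsilon(1)L_T,\qquad q\le(1+o_\varepsilon(1))\,\pi^2KT/L^2.$$
Here $o_\varepsilon(1)$ tends to zero when $T\to\infty$ and then $\varepsilon\to0$.

Every sine function other than the first one on the longest gap now has eigenvalue at least $3\pi^2/L^2$. By (iv) and the bound on $q$, these functions together carry energy $o_\varepsilon(1)T$. The first one therefore carries energy $T\rho_j+o_\varepsilon(1)T$ in $B_j$. Let $\phi_j$ be the phase of its coefficient, and let $t_0$ be the left end of the longest gap.

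By (iii), $y1_W$ differs from the burst in (13), extended by zeros, by a string of energy $o_\varepsilon(1)T$. In particular, $y$ has energy $o_\varepsilon(1)T$ on $W\setminus I$. By (ii), it has energy $o(T)$ on $I\setminus W$, and $\Gamma(y1_{W^c})/T\to r$. Since $\varepsilon$ is arbitrary, both limits in (13) follow. □

*Proof of Corollary 1:* A nonzero, nonnegative, even trigonometric polynomial of degree at most one which has a zero is of the form $\kappa|1\mp e^{i\omega}|^2$. It has a single zero, which is double. Lemma 4 supplies its equilibrium, (8) and (10) give the stated measurements, and Theorem 3(b) applies to each of them. □

## References

[1] J. P. Burg, *Maximum Entropy Spectral Analysis*, Ph.D. dissertation, Stanford University, 1975.

[2] R. M. Gray, A. H. Gray, Jr., G. Rebolledo, and J. E. Shore, "Rate-distortion speech coding with a minimum discrimination information distortion measure," *IEEE Trans. Inform. Theory*, vol. IT-27, 1981.

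[3] T. T. Georgiou and A. Lindquist, "Likelihood analysis of power spectra and generalized moment problems," arXiv:1605.03652.

[4] Y. Ephraim, A. Dembo, and L. R. Rabiner, "A minimum discrimination information approach for hidden Markov modeling," *Proc. ICASSP*, 1987; also *IEEE Trans. Inform. Theory*, vol. 35, 1989.

[5] W. Bryc and A. Dembo, "Large deviations for quadratic functionals of Gaussian processes," *J. Theoret. Probab.*, vol. 10, 1997.

[6] B. Bercu, F. Gamboa, and M. Lavielle, "Sharp large deviations for Gaussian quadratic forms with applications," *ESAIM Probab. Statist.*, vol. 4, 2000.

[7] I. Csiszár, T. M. Cover, and B.-S. Choi, "Conditional limit theorems under Markov conditioning," *IEEE Trans. Inform. Theory*, vol. IT-33, 1987.

[8] I. Csiszár, "Sanov property, generalized I-projection and a conditional limit theorem," *Ann. Probab.*, vol. 12, 1984.

[9] S. W. Lang and J. H. McClellan, "Multidimensional MEM spectral estimation," *IEEE Trans. Acoust., Speech, Signal Processing*, vol. ASSP-30, 1982.

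[10] S. Chatterjee, "A note about the uniform distribution on the intersection of a simplex and a sphere," *J. Topol. Anal.*, vol. 9, 2017.

[11] K. Nam, "Large deviations and localization of the microcanonical ensembles given by multiple constraints," *Ann. Probab.*, vol. 48, 2020.

[12] J. Szavits-Nossan, M. R. Evans, and S. N. Majumdar, "Conditioned random walks and interaction-driven condensation," arXiv:1608.03264.

[13] B. Waclaw, J. Sopik, W. Janke, and H. Meyer-Ortmanns, "Mass condensation in one dimension with pair-factorized steady states," arXiv:0907.4148.

[14] M. Guéneau, T. Schorlepp, S. N. Majumdar, and G. Schehr, "Large deviations in switching diffusion: dynamical condensation and diffusivity BBP transition," arXiv:2610.25072.

[15] G. Giacomin, *Random Polymer Models*, Imperial College Press, 2007.

[16] M. D. Donsker and S. R. S. Varadhan, "Asymptotics for the Wiener sausage," *Comm. Pure Appl. Math.*, vol. 28, 1975.

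[17] G. Ben Arous, A. Dembo, and A. Guionnet, "Aging of spherical spin glasses," *Probab. Theory Related Fields*, vol. 120, 2001.

[18] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

[19] U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*, University of California Press, 1958.

[20] E. Szemerédi, "On sets of integers containing no $k$ elements in arithmetic progression," *Acta Arith.*, vol. 27, 1975.

[21] E. Nummelin, "A splitting technique for Harris recurrent Markov chains," *Z. Wahrsch. Verw. Gebiete*, vol. 43, 1978.

[22] J. van den Berg, "A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet," *Comm. Math. Phys.*, vol. 152, 1993.
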